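\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage{array}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Afail}{\text{A-fail}}
\newcommand{\Wfail}{\text{W-fail}}
\newcommand{\Ipar}{\mathcal I}

\title{A short proof that BFGS trial rates for tilted absolute values depend on the initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lewis and Overton conjectured that the rate per line-search trial at which BFGS minimizes $\max\{x,-ux\}$ is a function of $u$ alone. Qiuyu Chen refuted this in 2026 by exhibiting, for each $u\in(9/5,13/6)$, two periodic executions with unequal rates. We give a short proof of Chen's theorem in full. With a suitable normalization, the two executions are cases of one two-step calculation. A single linear equation closes both cycles, and the control of the line search over the whole interval comes down to three comparisons of fractions.
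\end{abstract}

\section{Introduction}\label{sec:introduction}

On nonsmooth functions, BFGS often appears to converge linearly in the number of function evaluations. Lewis and Overton~\cite{LO2008,LO2013} gave extensive numerical evidence for this and analyzed the case of the absolute value. Guo and Lewis~\cite{GuoLewis} proved convergence for a class of functions that includes the Euclidean norm. Executions that repeat up to scale have lately supplied negative results: Xie~\cite{Xie} used one to obtain convergence to a nonstationary point of a convex function, and Yongjun Chen~\cite{YChen} used a family of them to obtain arbitrarily slow linear convergence in dimension four.

Our subject is the tilted absolute value
\[
        f(x)=\max\{x,-ux\},\qquad u>0.
\]
According to a conjecture of Lewis and Overton~\cite[Conjecture~4.1]{LO2008}, all nonterminating executions on $f$ should share one rate $r(u)$ per line-search trial. Qiuyu Chen~\cite[Theorem~3.1]{QChen} found two executions with different rates for each $u$ in
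\[
        \Ipar=\left(\frac95,\frac{13}{6}\right).
\]
The proof in~\cite{QChen}, the only one we know of, first derives an acceptance window and a recurrence for the stepsize at which the search ray meets the origin. It then settles the branches of the line search by thirteen inequalities between rational functions of $u$, seven of which have cubic numerators. The two cycles are closed separately, by four rational identities.

The theorem and the two executions treated below are Chen's. Our contribution is a simpler proof. We scale each execution so that its state at a positive iterate is $(x,H)=(\tau,1)$. Both line searches of a period then have trial points among
\[
        \tau+u+1,\qquad \tau,\qquad \tau-1,\qquad \tau-2,\qquad \tau-\tfrac32,
\]
and we compare the values of $f$ at these points directly, with no window or recurrence. The two executions differ in the stepsize $T\in\{3/2,2\}$ accepted from $(\tau,1)$, so we treat them together. Periodicity is one linear equation, which serves as the definition of $\tau$. Given that equation, the acceptance of $T$ follows from the rejection of the trial after it. The remaining branches need only constant bounds on $\tau$, which is visibly monotone in $u$ and $T$.

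Section~\ref{sec:dynamics} describes the algorithm and the rate. Section~\ref{sec:cycles} states and proves the theorem, and Section~\ref{sec:consequence} returns to the conjecture. No result from the literature is assumed.

\section{Trial-normalized rate and line-search rules}\label{sec:dynamics}

Let $z_1,z_2,\dots$ be the values of $f$ at all trial points of an execution, accepted or rejected, in the order tested. The \emph{exact trial-normalized rate} is
\[
        \rho=\limsup_{j\to\infty}z_j^{1/j}.
\]
Equivalently, $\rho$ is the infimum of the $r>0$ for which $z_j=O(r^j)$. The rate of the accepted values, indexed by cumulative trial count, is the same upper limit with $j$ restricted to the accepted trials.

The algorithm is that of~\cite{LO2008}, with the conventions of~\cite{QChen}. A \emph{state} is a pair $(x,H)$ consisting of an iterate $x\ne0$ and an inverse-Hessian approximation $H>0$. Its search direction $p=-Hf'(x)$ equals $-H$ for $x>0$ and $uH$ for $x<0$. Its \emph{scale-free state} is $(\operatorname{sign}x,-x/p)$.

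The Armijo parameter is $0$, and the Wolfe parameter is any $c_2\in(0,1)$. A trial stepsize $t$, with trial point $y=x+tp$, is an \emph{Armijo failure} if $f(y)\ge f(x)$. Otherwise it is \emph{accepted} if $y\neq0$ and $f'(y)p>c_2f'(x)p$, and it is a \emph{Wolfe failure} if not. Each search begins with $t=1$ and the bracket $(0,\infty)$. A Wolfe failure moves the lower end of the bracket to $t$, and an Armijo failure moves the upper end to $t$. The search then tries the midpoint of the bracket, or $2t$ while the bracket is unbounded. On acceptance, BFGS passes to the state
\[
        \left(y,\ \frac{y-x}{f'(y)-f'(x)}\right).
\]
We need only the following immediate consequences of these definitions, which also underlie~\cite[Section~2]{QChen}.

\begin{proposition}[Sign test and scaling]\label{prop:test}
A trial point $y\ne0$ with $f(y)<f(x)$ is a Wolfe failure if $xy>0$. If $xy<0$, it is accepted, and the new state is $\bigl(y,|y-x|/(u+1)\bigr)$. Multiplying a state by $\gamma>0$ multiplies all later trial points and states by $\gamma$ and preserves the stepsizes and their outcomes.
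\end{proposition}

\begin{proof}
We have $f'(x)p<c_2f'(x)p<0$. If $xy>0$, then $f'(y)p=f'(x)p$. If $xy<0$, then $f'(y)p>0$, and $f'(y)-f'(x)$ has modulus $u+1$ and the sign of $y-x$. The last assertion holds because $f(\gamma x)=\gamma f(x)$ and $f'(\gamma x)=f'(x)$.
\end{proof}

\section{Both periodic families from one calculation}\label{sec:cycles}

For $u\ge1$ and $T\in\{3/2,2\}$, put
\begin{equation}\label{eq:def}
        q=\frac{Tu}{2(u+1)^2}\le\frac14,
        \qquad
        \tau=\frac{T(u+2)}{2(u+1)}\cdot\frac1{1-q}.
\end{equation}
The number $\tau$ is chosen so that $(1-q)\tau=T-q(u+1)$, that is,
\begin{equation}\label{eq:close}
        \tau-T=q(\tau-u-1).
\end{equation}
To match the notation of~\cite{QChen}, write $\tau^+=\tau$ and $\tau^-=\frac12\bigl(1-\frac{\tau}{u+1}\bigr)$, and use the subscript $A$ for $T=3/2$ and $B$ for $T=2$. Explicitly,
\begin{align*}
 q_A&=\frac{3u}{4(u+1)^2},
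 &\tau_A^+&=\frac{3(u+1)(u+2)}{4u^2+5u+4},
 &\tau_A^-&=\frac{(u+1)(2u-1)}{4u^2+5u+4},\\
 q_B&=\frac{u}{(u+1)^2},
 &\tau_B^+&=\frac{(u+1)(u+2)}{u^2+u+1},
 &\tau_B^-&=\frac{(u-1)(u+1)}{2(u^2+u+1)}.
\end{align*}

\begin{lemma}[Location of the positive iterate]\label{lem:bounds}
If $u\in\Ipar$, then $7/6<\tau<9/5$. If also $T=3/2$, then $\tau<5/4$.
\end{lemma}

\begin{proof}
Both $u/(u+1)^2$ and $(u+2)/(u+1)$ decrease for $u\ge1$. By \eqref{eq:def}, $q$ and hence $\tau$ decrease with $u$ and increase with $T$. It therefore suffices to note that
\[
 \tau_A^+\Bigl(\frac{13}6\Bigr)=\frac{285}{242}>\frac76,
 \qquad
 \tau_B^+\Bigl(\frac95\Bigr)=\frac{266}{151}<\frac95,
 \qquad
 \tau_A^+\Bigl(\frac95\Bigr)=\frac{798}{649}<\frac54.
 \qedhere
\]
\end{proof}

\begin{theorem}[Q.~Chen~\cite{QChen}]\label{thm:main}
For all $u\in\Ipar$ and $c_2\in(0,1)$, the following two executions continue forever and never test the origin.
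\begin{enumerate}
\item Execution $A$ starts at $(-u\tau_A^-,1)$. Its scale-free states alternate between $(-,\tau_A^-)$ and $(+,\tau_A^+)$. It repeats the five trials
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
\text{stepsize} &1&\frac12&1&2&\frac32\\ \hline
\text{outcome} &\Afail&\text{accept}&\Wfail&\Afail&\text{accept}
\end{array}
\]
and each repetition multiplies $(x,H)$ by $q_A$.
\item Execution $B$ starts at $(\tau_B^+,1)$. Its scale-free states alternate between $(+,\tau_B^+)$ and $(-,\tau_B^-)$. It repeats the four trials
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
\text{stepsize} &1&2&1&\frac12\\ \hline
\text{outcome} &\Wfail&\text{accept}&\Afail&\text{accept}
\end{array}
\]
and each repetition multiplies $(x,H)$ by $q_B$.
\end{enumerate}
Here $\Afail$ and $\Wfail$ stand for the two kinds of failure. The trial values satisfy $z^A_{j+5}=q_Az^A_j$ and $z^B_{j+4}=q_Bz^B_j$ for all $j$, and the exact trial-normalized rates are
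\[
        \rho_B=q_B^{1/4}<q_A^{1/5}=\rho_A.
\]
The accepted values, indexed by cumulative trial count, have these rates as well.
\end{theorem}

\begin{proof}
Since $9/5<u<13/6$, Lemma~\ref{lem:bounds} gives
\begin{equation}\label{eq:range}
        \max\{1,u-1\}<\tau<u.
\end{equation}
We show that the algorithm maps $S^-\mapsto S^+\mapsto qS^-$, where
\[
        S^-=\left(\tau-u-1,\ \frac{2(u+1)}u\right),
        \qquad
        S^+=(\tau,1).
\]

\emph{The search from $S^-$.} The iterate is negative, with value $v=u(u+1-\tau)$, and $p=2(u+1)$. The stepsizes $1$ and $1/2$ give the positive points $\tau+u+1$ and $\tau$. Now $v-\tau=(u+1)(u-\tau)$, and $0<u-\tau<1$ by \eqref{eq:range}, so
\begin{equation}\label{eq:values}
        \tau<v<\tau+u+1.
\end{equation}
Thus $1$ is an Armijo failure. By Proposition~\ref{prop:test}, $1/2$ is accepted and the new state is $S^+$.

\emph{The search from $S^+$.} Here $p=-1$. As $0<\tau-1<\tau$, the stepsize $1$ is a Wolfe failure, and $2$ is tried next. If $T=3/2$, then Lemma~\ref{lem:bounds} gives
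\[
        f(\tau-2)=u(2-\tau)>\frac95\cdot\frac34>\frac54>\tau,
\]
so $2$ is an Armijo failure and $3/2$ is tried next. In both cases the search reaches the stepsize $T$. By \eqref{eq:close} the point $\tau-T$ is negative, and by \eqref{eq:close} and \eqref{eq:values},
\[
        f(\tau-T)=qv<q(\tau+u+1)=\tau-T+\frac{Tu}{u+1}<\tau.
\]
Hence $T$ is accepted, and the new state is $\bigl(\tau-T,\,T/(u+1)\bigr)=qS^-$.

\emph{Repetition and rates.} The scale-free states of $S^\pm$ are $(\pm,\tau^\pm)$. Execution $A$ starts at $\frac{u}{2(u+1)}S^-$ with $T=3/2$, and execution $B$ starts at $S^+$ with $T=2$. By scaling, the two searches above alternate forever, and each pair of searches multiplies the state and the trial points by $q$. None of these points is zero. So $z_{j+N}=qz_j>0$, with $N=5$ for $A$ and $N=4$ for $B$.

The sequence $z_jq^{-j/N}$ is therefore positive and periodic. Consequently $z_j^{1/j}\to q^{1/N}$, and the subsequence of accepted trials has the same limit. Finally, $q_A=\frac34q_B$ and $\rho_B\le(1/4)^{1/4}=1/\sqrt2<3/4$, whence
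\[
        \rho_A^5=\tfrac34\rho_B^4>\rho_B^5.\qedhere
\]
\end{proof}

\section{Consequence for the Lewis--Overton conjecture}\label{sec:consequence}

The conclusions drawn in~\cite[Corollaries~3.1 and~4.1]{QChen} follow at once.

\begin{corollary}
For no $u\in\Ipar$ do all nonterminating executions on $f$ have the same exact trial-normalized rate. When $u$ is rational, this is witnessed by two executions whose states, trial points and contraction factors are rational.
\end{corollary}

\begin{proof}
Take the executions of Theorem~\ref{thm:main}. If $u$ is rational, so are $q$ and $\tau^\pm$, and the algorithm uses only rational operations.
\end{proof}

The proof also shows what the ends of $\Ipar$ mean. By \eqref{eq:values}, the search from $S^-$ rejects $1$ and accepts $1/2$ because $\tau$ lies between $u-1$ and $u$. The inequalities $\tau_B^+<u$ and $\tau_A^+>u-1$, with denominators cleared, are the two cubic inequalities that Chen checks at the endpoints in~\cite[Lemma~3.1]{QChen}. They fail at $u=7/4$ and $u=11/5$, respectively, so the first two comparisons in Lemma~\ref{lem:bounds} reflect real restrictions on these cycles.

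\end{document}
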